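\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title[Minimax-Optimal Quantile Temporal-Difference Learning]{Minimax-Optimal Quantile Temporal-Difference Learning:\\ Variance Reduction for Discontinuous Updates}
\author{Claude}
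\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantile temporal-difference learning (QTD) represents the return distribution at each state of a $\gamma$-discounted Markov reward process by $m$ quantiles. We determine how many samples from a generative model are needed to estimate its fixed point in the $\ell_\infty$-norm. We assume a shape condition on the reward densities, which allows jumps and heavy tails, and a margin condition with constant $c$ on a fixed neighborhood. Up to logarithmic factors, the answer is $m/(c^2(1-\gamma)^2\epsilon^2)$ samples per state, for every accuracy $\epsilon\le 1/3$. The upper bound is attained by a one-pass, model-free algorithm that knows the constants of neither condition. It combines (i) sign updates with (ii) a multilevel estimator built from nested lower envelopes of the indicator scores. On the same class, QTD with any nonincreasing step sizes and any averaging of its iterates needs order $(1-\gamma)^{-3}\epsilon^{-2}$ samples. A final recentering stage makes our estimator asymptotically efficient, with an explicit finite-sample remainder.
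\end{abstract}
\maketitle

\section{Introduction}

Distributional reinforcement learning estimates the whole law of the discounted return \cite{BDM17,BDR23}. One of its standard methods is quantile temporal-difference learning (QTD) \cite{DRBM18}. QTD keeps $m$ movable atoms per state and pushes each atom toward a quantile of the Bellman target. Its iterates converge almost surely to the set of solutions of a quantile-projected Bellman equation \cite{Row24a}.

Such an equation can be solved in a model-based way, by storing the data and solving its empirical version, or in a model-free way, by updating a few tables and discarding each sample after use. For the categorical representation, whose equation is linear, both routes attain the minimax rate in the $1$-Wasserstein distance \cite{Row24b,PZZ24}. The quantile equation is nonlinear, and its finite-sample theory is recent \cite{CPZ26,CLPZ26,Pre26}.

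We consider the tabular problem with a generative model and ask two questions. How many samples are needed to estimate the quantile fixed point in the $\ell_\infty$-norm, as a joint function of the accuracy $\epsilon$, the number of quantiles $m$, and the horizon $H=(1-\gamma)^{-1}$? Can a model-free algorithm attain this number? For Q-learning, the second question was answered by variance reduction \cite{JZ13,Sid18,Wai19}. The general forms of that technique obtain their gains from sample operators that are Lipschitz, either almost surely or in mean square \cite{Mou22,Dia26}. The QTD update is an average of indicators and has neither property. Moreover, its mean at an extreme quantile can be as small as $1/m$ times the distance to the target, so tail probabilities must be tracked to relative accuracy.

Our algorithm, variance-reduced QTD (VR-QTD, Algorithm~\ref{alg:2}), has two components. Each atom moves by a fixed amount in the direction given by a sign test, which removes the need to know any density. The test uses a telescoping sum of nonnegative increments, refreshed on dyadic time scales. We analyze the algorithm both in the minimax sense and instance by instance.

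\subsection*{Main Contributions and Connection to Prior Work}

(i) \textbf{Variance reduction by nested envelopes.} One epoch of the algorithm makes $\Theta(H)$ adaptive updates. At radii below one, all of them together cost about as much as a single worst-case sign test (Proposition~\ref{prop:epoch} and Remark~\ref{rem:offset}). Several ingredients are known. Sign updates go back to Fabian \cite{Fab60}. Limiting the movement of the iterates to make differences cheap is the idea of truncated value iteration \cite{JKSW24}. Telescoping with geometric batch sizes is multilevel Monte Carlo \cite{Gil08}, arranged on a binary tree of iterates as in \cite{AFKT21}. Chaining through brackets is classical in empirical process theory \cite{Oss87}. We build one-sided brackets into the estimator itself. Its variance is then controlled by the current Bellman target alone, whatever path the iterates took.

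(ii) \textbf{Minimax optimality.} VR-QTD needs $\tO(mH^2/(c^2\epsilon^2))$ samples per state for all $\epsilon\le1$ (Theorem~\ref{thm:upper}). We prove a lower bound of the same order in all four parameters (Theorem~\ref{thm:lower}). The closest earlier results are the following. Cheng, Peng and Zhang \cite{CPZ26} obtain the scaling $\sqrt{m/n}$ in $m$ and the sample size $n$ for the model-based estimator. Cheng, Li, Peng and Zhang \cite{CLPZ26} analyze the last iterate of QTD. After a burn-in, their stochastic error scales as the square root of the step size. The preprint \cite{Pre26} studies the minimax optimality of QTD in Wasserstein distances, with step sizes that depend on the quantile level. Both analyses of QTD first bring the iterates into a neighborhood of the fixed point and then argue locally. We have not compared our bounds term by term with those of \cite{Pre26}, and we claim no priority for the scaling $\sqrt{m/n}$. Our contribution is the joint rate, valid from constant accuracy onward, with no continuity of the densities and no tuning.

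(iii) \textbf{A separation from QTD.} No sharper analysis of QTD with the usual step sizes can give Theorem~\ref{thm:upper}. On a two-state instance of our class, QTD needs order $H^3/\epsilon^2$ samples for every nonincreasing step-size sequence in $[0,1]$ and every averaging of the iterates (Proposition~\ref{prop:qtd}). The cause is a bias created by a kink in the mean update. This mechanism is known for Q-learning \cite{Li24} and for nonsmooth stochastic approximation \cite{ZHCX24}.

(iv) \textbf{Instance-dependent optimality.} Recentering at a pilot estimate, as in \cite{Kha21}, gives a finite-sample expansion of Bahadur type \cite{Bah66} (Theorem~\ref{thm:inst}). It implies asymptotic efficiency as soon as the reward densities are continuous at finitely many points. Efficiency of the model-based estimator is studied in \cite{CPZ26}.

\begin{table}[h]
\small\centering
\begin{tabularx}{\textwidth}{|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|}
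\hline
Method & Samples per state & Range\\ \hline
QTD, with or without averaging (Proposition~\ref{prop:qtd}) & $\Omega(H^3\epsilon^{-2})$ & $m=1$, $1/c$ logarithmic, $\epsilon$ below a constant\\ \hline
VR-QTD (Theorem~\ref{thm:upper}) & $\tO(mH^2c^{-2}\epsilon^{-2})$ & $\epsilon\le1$\\ \hline
Any estimator (Theorem~\ref{thm:lower}) & $\Omega(mH^2c^{-2}\epsilon^{-2})$ & $\epsilon\le1/3$, $c\le 1/5$, $H\gtrsim\log (2m)$\\ \hline
\end{tabularx}
\smallskip
\caption{Sample complexity in the $\ell_\infty$-norm. The constants $\Lambda$ and $\rho$ of Assumptions~\ref{ass:shape} and~\ref{ass:margin} are held fixed.}
\end{table}

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:main} gives the algorithm and the results. Section~\ref{sec:examples} describes the two hard instances, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Section~\ref{sec:proofs} and the appendix.

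\textbf{Notations.} We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ and the distance $\dist$ are those of $\ell_\infty$. Inequalities between tables are entrywise, and a scalar added to a table is added to every entry. The letter $C$ denotes a universal constant that may change between statements, and $\tO$ hides logarithmic factors.

\section{Setting and Problem Description}\label{sec:setting}

Let $\cS$ be a finite state space, let $\gamma\in(0,1)$, and put $H=(1-\gamma)^{-1}$. Under a fixed policy, each state $s$ has an unknown law for the reward and the next state $(R,S')\in\mathbb R\times(\cS\cup\{\bot\})$. The symbol $\bot$ denotes termination and need not occur. A \emph{sample} $\xi$ consists of one independent draw of $(R,S')$ for every $s\in\cS$. Thus $n$ samples amount to $n|\cS|$ transitions.

A table $\theta\in\mathbb R^{\cS\times[m]}$ has $D=m|\cS|$ entries, and we always set $\theta(\bot,\cdot)=0$. Let $J$ be uniform on $[m]$ and independent of $(R,S')$. The Bellman target at $s$ and its distribution function around the $i$th atom are
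\[
Y_s(\theta)=R+\gamma\theta(S',J),\qquad F_{s,i}(\theta,z)=\P\big(Y_s(\theta)\le\theta(s,i)+z\big).
\]
Put $\tau_i=(2i-1)/(2m)$ and $w_i=\min\{\tau_i,1-\tau_i\}\ge1/(2m)$. Our goal is to estimate the \emph{quantile fixed point} $\ts$, defined by
\begin{equation}\label{eq:fp}
F_{s,i}(\ts,0)=\tau_i\qquad\text{for all }(s,i).
\end{equation}
When rewards have densities, a solution exists because the map from $\theta$ to the lower quantiles of the targets is a $\gamma$-contraction \cite{DRBM18,Row24a}. For tables with sorted rows, $\|\theta-\ts\|$ is the largest $\infty$-Wasserstein distance between the corresponding atomic laws. The QTD recursion uses a fresh sample at each step:
\begin{equation}\label{eq:qtd}
\theta_{t+1}(s,i)=\theta_t(s,i)+\alpha_t\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{R+\gamma\theta_t(S',j)\le\theta_t(s,i)\}\Big).
\end{equation}

\begin{assumption}[Shape of the rewards]\label{ass:shape}
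There is $\Lambda\ge1$ such that, conditionally on any transition $(s,s')$, the reward has a density $p=p_{s,s'}$ satisfying, for all $x\le y$,
\[
p(y)\le\Lambda\big(p(x)+\P(R>x)\big),\qquad p(x)\le\Lambda\big(p(y)+\P(R\le y)\big).
\]
\end{assumption}

A density that vanishes outside an interval and lies in $[p_0,p_1]$ on it satisfies the assumption with $\Lambda=\max\{p_1,p_1/p_0\}$. A symmetric unimodal density bounded by $p_1$, such as a Gaussian or Cauchy density, satisfies it with $\Lambda=\max\{1,2p_1\}$. The inequalities are preserved by translations and mixtures. In particular, \emph{every target $Y_s(\theta)$ satisfies them with the same $\Lambda$}.

A quantile that sits at a gap of its distribution cannot be estimated uniformly. The next condition excludes this case. It concerns only the true table $\ts$.

\begin{assumption}[Margin]\label{ass:margin}
There are $c,\rho\in(0,1]$ such that $|F_{s,i}(\ts,z)-\tau_i|\ge c\,w_i\min\{|z|,\rho\}$ for all $(s,i)$ and all $z\in\mathbb R$.
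\end{assumption}

For $B\ge1$, let $\cM(\Lambda,c,\rho,B)$ be the class of instances that satisfy both assumptions and $\|\ts\|\le B$. Rewards in $[0,1]$ allow $B=H$. The bound $B$ will enter only through logarithms.

Finally, given positive numbers $\mu=(\mu_{s,i})$, we call $[\theta^-,\theta^+]$ a \emph{$\mu$-bracket} if
\[
F_{s,i}(\theta^-,0)\le\tau_i-\mu_{s,i}\quad\text{and}\quad F_{s,i}(\theta^+,0)\ge\tau_i+\mu_{s,i}\qquad\text{for all }(s,i).
\]
We identify a bracket with the box $\{\theta:\theta^-\le\theta\le\theta^+\}$. It always contains $\ts$ (Lemma~\ref{lem:compare}).

\section{Main Results}\label{sec:main}

We first describe one epoch, and then run epochs with geometrically decreasing radii. Throughout, $N=2^\ell$ is the smallest power of two with $N\ge12H$, so that $N<24H$.

\subsection{Nested Envelopes: Variance Reduction for Indicator Scores}

Each quantile is tested through its smaller tail. Let $e_i=1$ if $\tau_i\ge1/2$ and $e_i=-1$ otherwise. Define the tail score with offset $z$ and its mean by
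\[
\psi_{s,i}(\theta,z;\xi)=\frac1m\sum_{j=1}^m\mathbf 1\big\{e_i\big(R+\gamma\theta(S',j)-\theta(s,i)\big)>z\big\},\qquad G_{s,i}(\theta,z)=\E\,\psi_{s,i}(\theta,z;\xi).
\]
Since the targets have densities,
\begin{equation}\label{eq:GF}
e_i\big(G_{s,i}(\theta,z)-w_i\big)=\tau_i-F_{s,i}(\theta,e_iz).
\end{equation}
At $z=0$ this is the mean direction of \eqref{eq:qtd}.

Algorithm~\ref{alg:1} keeps one function $\varphi_k$ of the sample for each level $k=0,\dots,\ell$, represented by a stored table. Level $k$ is refreshed every $2^k$ steps. Its offset $z_k$ is large enough that $\varphi_k$ stays below the score of every iterate until the next refresh. The reference pair is zero except in Section~\ref{sec:instance}.

\begin{algorithm}
\caption{One epoch with nested envelopes}\label{alg:1}
\begin{algorithmic}
\Require table $\theta_0$, radius $u$, batch size $b$, reference pair $(\varphi_{\rm ref},g_{\rm ref})$ with default $(0,0)$
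\State $a=u/N$, \quad $z_k=2a(2^k-1)$ for $k=0,\dots,\ell$, \quad $\varphi_{\ell+1}=\varphi_{\rm ref}$
\For{$t=0,\dots,N-1$}
  \For{$k=\ell,\dots,0$ such that $2^k$ divides $t$}
    \State $\varphi_k=\psi(\theta_t,z_k;\cdot)$
    \State $g_k=$ average of $\varphi_k-\varphi_{k+1}$ over $b2^k$ fresh samples
  \EndFor
  \State $\widehat G_t=g_{\rm ref}+g_0+\dots+g_\ell$
  \State $\theta_{t+1}(s,i)=\theta_t(s,i)+a\,e_i\sign\big(\widehat G_t(s,i)-w_i\big)$ for all $(s,i)$
\EndFor
\State \Return $\theta_N$
\end{algorithmic}
\end{algorithm}

An epoch uses $(\ell+1)bN$ samples, reads each once, and stores $\mathcal O(D\ell)$ numbers. Processing one sample costs two evaluations of the QTD score. Whatever the data, an epoch moves the table by at most $Na=u$.

\begin{proposition}[Guarantee for one epoch]\label{prop:epoch}
Suppose Assumption~\ref{ass:shape} holds, and let $\iota>0$. With probability at least $1-4DNe^{-\iota}$, the following holds for all $\mu$ and all $\mu$-brackets $\cB$ at once. If $\dist(\theta_0,\cB)\le u$ and
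\begin{equation}\label{eq:batch}
bN\ge64\Lambda(\ell+1)^2\iota\,Q(u,\mu),\qquad Q(u,\mu):=\max_{s,i}\Big\{\frac{N}{\mu_{s,i}}+\frac{(1+\min\{u,N\})\,w_i}{\mu_{s,i}^2}\Big\},
\end{equation}
then $\dist(\theta_N,\cB)\le u/4$.
\end{proposition}

\begin{remark}[Role of the offsets]\label{rem:offset}
Distinguishing a tail probability $w$ from $w\pm\mu$ takes about $w/\mu^2$ samples, so a fresh test at every step would cost $Nw/\mu^2$. In \eqref{eq:batch}, for $u\le1$, the factor $N$ multiplies only $1/\mu$. The offsets make all increments $\varphi_k-\varphi_{k+1}$ nonnegative, so the variance of each is bounded by a part of the current tail probability. Without them, the variance would depend on the densities met at earlier iterates. These can exceed $w_i$ by a factor of order $m$.
\end{remark}

\subsection{Variance-Reduced QTD (VR-QTD)}

Algorithm~\ref{alg:2} divides a budget of $n\ge2$ samples equally among the epochs. Besides $n$, $m$ and $\gamma$, it needs only $B$. It does not use $\Lambda$, $c$, $\rho$, the target accuracy, or the confidence level. Epochs whose radius is below the attainable accuracy do no harm, because their total movement is a geometric series.

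\begin{algorithm}
\caption{Variance-reduced QTD (VR-QTD)}\label{alg:2}
\begin{algorithmic}
\Require budget $n$, bound $B$
\State $K=\lceil\log_2(Bn)\rceil$, \quad $b=\lfloor n/(K(\ell+1)N)\rfloor$, \quad $\theta^{(0)}=0$, \quad $u_0=B$
\For{$k=0,\dots,K-1$}
  \State $\theta^{(k+1)}=$ output of Algorithm~\ref{alg:1} on $(\theta^{(k)},u_k,b)$, \quad $u_{k+1}=u_k/2$
\EndFor
\State \Return $\widehat\theta=\theta^{(K)}$
\end{algorithmic}
\end{algorithm}

For a failure probability $\delta\in(0,1)$, we collect the logarithmic factors in
\[
\iota=\log(4KDN/\delta),\qquad\Gamma=K(\ell+1)^3\iota .
\]

\subsection{Global Minimax Analysis of VR-QTD}

\begin{theorem}[Sample complexity of VR-QTD]\label{thm:upper}
Consider an instance in $\cM(\Lambda,c,\rho,B)$ and let $\epsilon\in(0,1]$. Suppose that
\begin{equation}\label{eq:n}
n\ge C\Lambda\Gamma\,\frac{m}{c^2}\Big(\frac{H^2}{\epsilon^2}+\frac{H}{\rho^2}\Big).
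\end{equation}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:2} has both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Uniform accuracy:} $\|\widehat\theta-\ts\|\le\epsilon$.
\item \textbf{Accuracy in rank:} with $\nu_{s,i}=23\sqrt{\Lambda\Gamma w_i/n}$, every $\nu$-bracket $[\theta^-,\theta^+]$ satisfies $\theta^--1/n\le\widehat\theta\le\theta^++1/n$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:n} we have $\nu_{s,i}<w_i$, so solutions of \eqref{eq:fp} with $\tau_i$ replaced by $\tau_i\pm\nu_{s,i}$ exist and form a $\nu$-bracket. Part (b) therefore places the output, up to $1/n$, between two exact fixed points whose levels are off by $\tO(\sqrt{w_i/n})$. This is the rank error of an ordinary sample quantile computed from $n$ independent draws.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $m\ge1$, $H\ge2\lceil\log_2m\rceil+6$, $c\le1/5$, $\epsilon\le1/3$ and $\delta<1/4$. Suppose an estimator based on $n$ samples satisfies $\P(\|\widehat\theta-\ts\|\le\epsilon)\ge1-\delta$ on every one-state instance in $\cM(1,c,1/2,H)$. Then
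\[
n\ge\frac{mH^2}{14c^2\epsilon^2}\log\frac1{4\delta}.
\]
\end{theorem}

The classes grow with $\Lambda$ and $B$, and they grow as $\rho$ decreases. In the range of Theorem~\ref{thm:lower}, the two theorems thus determine the minimax sample complexity up to logarithmic factors whenever $\Lambda$ is bounded, $H^{-1/2}\le\rho\le1/2$ and $B\ge H$. The lower bound also applies to estimators that store all the data. The next result shows that QTD does not attain this rate.

\begin{proposition}[QTD loses a factor of the horizon]\label{prop:qtd}
There are universal constants $C,\kappa>0$ with the following property. Let $m=1$, $\gamma\in(0,1)$, $n\ge1$ and $c\le1/(C\log(2n))$. There is a two-state instance in $\cM(2,c,1,1)$ such that, for all deterministic step sizes $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, every deterministic convex combination $\bar\theta$ of the iterates $\theta_0=0,\theta_1,\dots,\theta_n$ of \eqref{eq:qtd} satisfies
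\[
\E\|\bar\theta-\ts\|\ge\kappa\min\{1,H^{3/2}/\sqrt n\}.
\]
\end{proposition}

\begin{remark}[VR-QTD versus QTD]
Take $c=1/(C\log(2n))$ in Proposition~\ref{prop:qtd}. The error of VR-QTD never exceeds $3B$, so Theorem~\ref{thm:upper} with $\delta=1/n$ bounds its expected error on the same instance by $\tO(H/\sqrt n)$. Up to logarithms, it needs $H$ times fewer samples than QTD.
\end{remark}

\begin{remark}[Control with a nested quantile criterion]
The proof of Theorem~\ref{thm:upper} uses only one property of the map $\theta\mapsto\theta(S',J)$: if $\theta\le\theta'+\beta$ with $\beta\ge0$, then its value at $\theta$ exceeds its value at $\theta'$ by at most $\beta$. The levels enter only through $w_i\ge1/(2m)$. The theorem therefore remains true when rows are indexed by state-action pairs and the target takes a maximum over the next action. It also holds for arbitrary levels, with $\max_i1/w_i$ in place of $m$ in \eqref{eq:n}. With one atom, this covers the optimality equation for dynamic quantile preferences \cite{dCG19}, without any gap between actions.
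\end{remark}

\subsection{Instance-Dependent Analysis of VR-QTD}\label{sec:instance}

For a coordinate $(s,i)$, let $x^\star=\ts(s,i)-\gamma\ts(S',J)$. This random point takes finitely many values. Define
\begin{gather*}
f_{s,i}=\E\,p_{s,S'}(x^\star),\qquad (Av)(s,i)=\E\big[p_{s,S'}(x^\star)\big(v(s,i)-\gamma v(S',J)\big)\big],\\
\omega(r)=\max_{s,i}\frac1{f_{s,i}}\,\E\sup_{|t|\le r}\big|p_{s,S'}(x^\star+t)-p_{s,S'}(x^\star)\big|.
\end{gather*}
We assume in this subsection that $f:=\min_{s,i}f_{s,i}>0$. Then $A=\mathrm{diag}(f_{s,i})(I-\gamma P)$ for a substochastic matrix $P$, so $A$ is invertible.

The refined estimator has parameters $\epsilon>0$ and $n_0\ge n\ge K(\ell+1)N$. It uses at most $n_0+2n$ samples, in three stages.
\begin{enumerate}
\item Run Algorithm~\ref{alg:2} with budget $n$ to obtain a pilot $\widetilde\theta$.
\item Set $\varphi_{\rm ref}=\psi(\widetilde\theta,0;\cdot)$, and let $g_{\rm ref}$ be its average over $n_0$ fresh samples.
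\item Run the loop of Algorithm~\ref{alg:2} again with the same $K$ and $b$, starting from $\theta^{(0)}=\widetilde\theta$ and $u_0=2\epsilon$, and pass this reference pair to every epoch. Call the output $\widehat\theta$.
\end{enumerate}
Let $W(s,i)$ be the average, over the $n_0$ samples of the second stage, of the score
\[
\frac1m\sum_{j=1}^m\mathbf 1\{R+\gamma\ts(S',j)\le\ts(s,i)\}-\tau_i .
\]

\begin{theorem}[Finite-sample expansion]\label{thm:inst}
Suppose that $\omega(14\epsilon)\le1/2$, and that $\max\{\|\widetilde\theta-\ts\|,\|A^{-1}W\|\}\le\epsilon$ with probability at least $1-\delta$. Then, with probability at least $1-3\delta$,
\[
\|\widehat\theta-\ts+A^{-1}W\|\le C\Big(H\omega(14\epsilon)\|A^{-1}W\|+H\sqrt{\frac{\Gamma\epsilon}{fn}}+\frac{\Gamma H^2}{fn}+\frac\epsilon n\Big).
\]
\end{theorem}

\begin{remark}[Asymptotic efficiency]
Fix an instance in $\cM(\Lambda,c,\rho,B)$ whose densities are continuous at the points $x^\star$. Then $f_{s,i}\ge cw_i$ and $\omega(r)\to0$ as $r\to0$. Take $n=\lceil n_0/\log n_0\rceil$, $\delta=1/n_0$ and $\epsilon=n_0^{-1/2}\log^3n_0$. For large $n_0$, Theorem~\ref{thm:upper} and Hoeffding's inequality verify the hypotheses of Theorem~\ref{thm:inst}, and the remainder is $o_P(n_0^{-1/2})$. Hence, using $(1+o(1))n_0$ samples,
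\[
\sqrt{n_0}\,(\widehat\theta-\ts)\ \Longrightarrow\ \mathcal N(0,A^{-1}\Sigma A^{-\top}),
\]
where $\Sigma$ is the covariance of the score. This is the efficient covariance for the estimating equation \eqref{eq:fp} when the joint law of $(R,S')$ is unrestricted \cite[Ch.~25]{vdV98}. If the densities are Lipschitz near those points, the remainder is $\tO(n_0^{-3/4})$, the classical order for sample quantiles \cite{Bah66}.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

The following instances are the ones used for Theorem~\ref{thm:lower} and Proposition~\ref{prop:qtd}.

\begin{example}[A rare reward moves the top atom]\label{ex:lower}
Let $L=\lceil\log_2m\rceil$, $y\in[L+2,L+3]$, and $q=(1-c+cy/H)/(2m)$. There is one state, with three kinds of transition:
\begin{itemize}
\item with probability $c$, the state repeats and the reward is uniform on $[-1,1]$;
\item with probability $q$, the process ends and the reward is uniform on $[L+4,L+6]$;
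\item with probability $1-c-q$, the process ends and the reward is uniform on $[-1,1]$.
\end{itemize}
We will show that the top atom of $\ts$ equals $y$. The probability $q\asymp1/m$ can be estimated only to accuracy $1/\sqrt{mn}$, and $\mathrm dy/\mathrm dq=2mH/c$. The factor $H$ appears although episodes are short, because near $y$ all of the target density comes from the top atom itself.
\end{example}

\begin{example}[A jump of the density at the median]\label{ex:qtd}
Let $m=1$ and $c\le1/4$. Two states alternate deterministically. The reward is $U-1/H$, where $U$ has density $2c$ on $[-1/(4c),0)$ and density $c$ on $[0,1/(2c)]$. The median of $U$ is zero, so $\ts=(-1,-1)$, and the instance lies in $\cM(2,c,1,1)$. Under QTD with step size $\alpha$, the two coordinates typically differ by at least order $\sqrt\alpha$. The jump turns this difference into an upward drift, which the horizon amplifies.
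\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Under Assumptions~\ref{ass:shape} and~\ref{ass:margin}, estimating the quantile fixed point in the $\ell_\infty$-norm takes $mH^2/(c^2\epsilon^2)$ samples per state, up to logarithms, and a model-free algorithm attains this number. Three questions are not settled here.

(i) \textbf{Coarse accuracy and small margins.} Our bounds are matched only for $\epsilon\le1/3$ and $\rho\ge H^{-1/2}$. We do not know whether the term $H/\rho^2$ in \eqref{eq:n} is necessary for model-free algorithms.

(ii) \textbf{Other reward classes.} We do not treat rewards with atoms, and we do not claim that the dependence on $\Lambda$ is optimal. Example~\ref{ex:lower} uses termination and rewards of size $\mathcal O(\log(2m))$. Subclasses that exclude these features may admit smaller rates.

(iii) \textbf{Other losses.} Theorems~\ref{thm:upper}(b) and~\ref{thm:inst} give coordinatewise information, and hence bounds in each $p$-Wasserstein distance. We have not determined the joint minimax dependence on $m$ and $H$ for finite $p$.

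\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminaries}

The five lemmas below are proved in the appendix. The first two are deterministic and rely on the monotonicity of the quantile equation, which also underlies the analysis in \cite{Row24a}.

\begin{lemma}\label{lem:compare}
Let $\beta\ge0$, fix $(s,i)$, and put $\Delta=\theta(s,i)-\theta'(s,i)$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta\le\theta'+\beta$, then $F_{s,i}(\theta,z)\ge F_{s,i}(\theta',z+\Delta-\gamma\beta)$. If $\theta\ge\theta'-\beta$, then $F_{s,i}(\theta,z)\le F_{s,i}(\theta',z+\Delta+\gamma\beta)$.
\item Every bracket contains $\ts$.
\item Under Assumption~\ref{ass:margin}, for every $v>0$, the box $[\ts-v,\ts+v]$ is a $\mu$-bracket with $\mu_{s,i}=cw_i\min\{v/H,\rho\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $\theta^-\le\theta^+$, and let $\beta_t=\dist(\theta_t,[\theta^-,\theta^+])$ in Algorithm~\ref{alg:1}. Suppose that $\beta_0\le u$. Suppose also that every step lowers each coordinate with $\theta_t(s,i)\ge\theta^+(s,i)+\gamma\beta_t+a$ and raises each coordinate with $\theta_t(s,i)\le\theta^-(s,i)-\gamma\beta_t-a$. Then $\beta_N\le u/4$.
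\end{lemma}

In the remaining lemmas, $\varphi_k$ denotes the function in use at time $t$, and the coordinate $(s,i)$ is suppressed. Expectations of these functions are over a fresh sample, with the stored tables held fixed. We put $d_k=\E|\varphi_k-\varphi_{k+1}|$.

\begin{lemma}\label{lem:envelope}
At every time $t$ we have $\psi(\theta_t,0;\cdot)=\varphi_0\ge\varphi_1\ge\dots\ge\varphi_\ell\ge0$. Moreover, $\varphi_k\ge\psi(\theta_t,2z_k;\cdot)$ for $k\le\ell$.
\end{lemma}

\begin{lemma}\label{lem:bernstein}
Let $\varphi_{\rm ref}$ take values in $[0,1]$. With probability at least $1-4DNe^{-\iota}$, for all times and all coordinates,
\begin{equation}\label{eq:conc}
\big|\widehat G_t-G(\theta_t,0)-(g_{\rm ref}-\E\varphi_{\rm ref})\big|\le\sum_{k=0}^\ell\Big(\sqrt{\frac{2\iota d_k}{b2^k}}+\frac{2\iota}b\Big).
\end{equation}
\end{lemma}

The last lemma shows that the sign test is correct whenever it matters.

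\begin{lemma}\label{lem:sign}
Let the reference pair be zero, and suppose that Assumption~\ref{ass:shape}, \eqref{eq:batch} and \eqref{eq:conc} hold. If $G(\theta_t,-a)\le w-\mu$, then $\widehat G_t<w$. If $G(\theta_t,a)\ge w+\mu$, then $\widehat G_t>w$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:epoch}}

Work on the event of Lemma~\ref{lem:bernstein}, which does not depend on the bracket. Let $\cB=[\theta^-,\theta^+]$ and $\beta_t=\dist(\theta_t,\cB)$. Suppose that $\theta_t(s,i)\ge\theta^+(s,i)+\gamma\beta_t+a$. Since $\theta_t\le\theta^++\beta_t$, Lemma~\ref{lem:compare}(a) gives
\[
F_{s,i}(\theta_t,-a)\ge F_{s,i}(\theta^+,0)\ge\tau_i+\mu_{s,i}.
\]
By \eqref{eq:GF}, this says that $G(\theta_t,-a)\le w-\mu$ if $e_i=1$, and that $G(\theta_t,a)\ge w+\mu$ if $e_i=-1$. In both cases Lemma~\ref{lem:sign} gives $e_i(\widehat G_t-w)<0$, so the coordinate is lowered.

If instead $\theta_t(s,i)\le\theta^-(s,i)-\gamma\beta_t-a$, then $F_{s,i}(\theta_t,a)\le\tau_i-\mu_{s,i}$, and the same reasoning shows that the coordinate is raised. Lemma~\ref{lem:barrier} completes the proof.\qed

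\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Proposition~\ref{prop:epoch} in each epoch, conditionally on the earlier ones. All $K$ events hold with probability at least $1-\delta$, and we work on their intersection. Condition \eqref{eq:batch} follows from
\begin{equation}\label{eq:nQ}
n\ge128\Lambda\Gamma\,Q(u,\mu).
\end{equation}
Indeed, $Q\ge N$ because the margins of a bracket are at most one. Thus \eqref{eq:nQ} gives $b\ge1$, and hence $bN\ge n/(2K(\ell+1))$.

\textbf{Proof of Theorem~\ref{thm:upper}(a).} Let $k_0$ be the first index with $u_{k_0}\le\epsilon/3$. We have $k_0\le K$, since $u_K\le1/n\le\epsilon/3$. We show by induction that $\|\theta^{(k)}-\ts\|\le u_k$ for $k\le k_0$. This holds for $k=0$.

Let $k<k_0$ and $u=u_k>\epsilon/3$. Take the bracket $\cB=[\ts-u/4,\ts+u/4]$, whose margins are $\mu_{s,i}=cw_i\min\{u/(4H),\rho\}$ by Lemma~\ref{lem:compare}(c). Using $w_i\ge1/(2m)$, we get
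\[
Q(u,\mu)\le\frac{2mN}c\Big(\frac{4H}u+\frac1\rho\Big)+\frac{2m}{c^2}\Big(\frac{16H^2(1+u)}{u^2}+\frac{1+N}{\rho^2}\Big).
\]
Here $N<24H$, $(1+u)/u^2\le12/\epsilon^2$, and $c,\rho,\epsilon\le1$. So \eqref{eq:n} implies \eqref{eq:nQ}. Proposition~\ref{prop:epoch} gives $\dist(\theta^{(k+1)},\cB)\le u/4$, and therefore $\|\theta^{(k+1)}-\ts\|\le u/2=u_{k+1}$.

The epochs from $k_0$ onward move the table by at most $\sum_{k\ge k_0}u_k\le2u_{k_0}$. Hence $\|\widehat\theta-\ts\|\le3u_{k_0}\le\epsilon$.

\textbf{Proof of Theorem~\ref{thm:upper}(b).} Let $\cB$ be a $\nu$-bracket. It contains $\ts$, so $\dist(\theta^{(k_0)},\cB)\le u_{k_0}$. We have $\nu_{s,i}^2\ge512\Lambda\Gamma w_i/n$. For $u\le1$ this gives
\[
128\Lambda\Gamma\,Q(u,\nu)\le8N\sqrt{\Lambda\Gamma mn}+\frac n2\le n,
\]
because \eqref{eq:n} implies $n\ge256\Lambda\Gamma mN^2$. Proposition~\ref{prop:epoch} therefore applies to $\cB$ in every epoch $k\ge k_0$. By induction, $\dist(\theta^{(K)},\cB)\le u_K\le1/n$.\qed

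\subsection{Proof of Theorem~\ref{thm:lower}}

Consider Example~\ref{ex:lower}. Since $y/H\le1/2$ and $c\le1/5$, we have $2/(5m)\le q\le1/(2m)$. The conditional reward laws are mixtures of uniform laws on intervals of length two, so Assumption~\ref{ass:shape} holds with $\Lambda=1$.

\textbf{The fixed point.} Hold $\theta_m=y$ fixed. The map that sends $(\theta_i)_{i<m}$ to the lower $\tau_i$-quantiles of $Y(\theta)$ is a $\gamma$-contraction. Let $\theta_1\le\dots\le\theta_{m-1}$ be its fixed point. Let $F$ be the distribution function of $Y(\theta)$, and put $\bar F=1-F$. Then $F(\theta_i)=\tau_i$ for $i<m$.

Put $x_k=\max\{\theta_{m-k},0\}$ for $1\le k<m$, and $x_k=0$ for $k\ge m$. Only the rare reward and the at most $2k$ atoms of index greater than $m-2k$ can produce a target above $x_{2k}+1$. For $1\le k<m$ it follows that
\[
\bar F(x_{2k}+1)\le q+\frac{2kc}m<\frac{k+1/2}m=\bar F(\theta_{m-k}).
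\]
Thus $x_k\le x_{2k}+1$, and so $x_1\le L$. In particular, the whole table is sorted.

Similarly, put $x'_i=\min\{\theta_i,0\}$ for $i<m$, and $x'_i=0$ for $i\ge m$. For $i<m$ we have $F(x'_{2i}-1)\le c(2i-1)/m<\tau_i$. Thus $x'_i\ge x'_{2i}-1$, and so $x'_1\ge-L$. Hence $\|\theta\|\le L+3\le H$.

For $|z|\le1/2$, the point $y+z$ lies in $(L+1,L+4)$. Apart from the rare reward, only the top atom can produce a target above it. Therefore
\begin{equation}\label{eq:top}
\bar F(y+z)=q+\frac cm\cdot\frac{1-y/H-z}2=\frac{1-cz}{2m}.
\end{equation}
Taking $z=0$ shows that $\theta$ solves \eqref{eq:fp}.

\textbf{The margin.} Equation \eqref{eq:top} gives the margin for $i=m$ and $|z|\le1/2$. Now let $i<m$. The target is a mixture of uniform laws on intervals $[v-1,v+1]$, and we call $v$ the center of such a component. At any $x\ge v-1$, the upper tail of the component is at most twice its density.

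Suppose that $\theta_i\ge0$, and put $k=m-i\ge1$ and $\sigma=\bar F(\theta_i)=(k+1/2)/m$. The centers $0$ and $\gamma\theta_j$ with $j\le i$ are at most $\theta_i$. The other components have total mass $q+ck/m\le\sigma/2$. Hence
\[
-2\bar F'(x)\ge\bar F(x)-\sigma/2\qquad\text{for almost every }x\ge\theta_i-1/2 .
\]
So $e^{x/2}(\bar F(x)-\sigma/2)$ is nonincreasing on that range. For $|z|\le1/2$ this gives
\[
|\bar F(\theta_i+z)-\sigma|\ge\frac\sigma2\big(1-e^{-|z|/2}\big)\ge\frac{\sigma|z|}5\ge cw_i|z|.
\]

Suppose instead that $\theta_i<0$. The centers $0$, $L+5$ and $\gamma\theta_j$ with $j\ge i$ are at least $\theta_i$. The other components have total mass $c(i-1)/m\le\tau_i/2$. Hence $2F'(x)\ge F(x)-\tau_i/2$ for almost every $x\le\theta_i+1/2$, and the mirror argument gives the same margin.

Monotonicity of $F$ covers $|z|>1/2$. The instance therefore lies in $\cM(1,c,1/2,H)$. Its fixed point is unique by Lemma~\ref{lem:compare}(b) and (c).

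\textbf{Testing.} Take $y=L+2$ and $y'=y+3\epsilon$, so that $q'-q=3c\epsilon/(2mH)$. The two instances differ only in the probabilities of the kinds of transition. Bounding the Kullback--Leibler divergence of one sample by the $\chi^2$-divergence of these probabilities gives
\[
\mathrm{KL}\le(q'-q)^2\Big(\frac1q+\frac1{1-c-q}\Big)\le6m(q'-q)^2\le\frac{14c^2\epsilon^2}{mH^2}.
\]
The top atoms differ by more than $2\epsilon$, so the estimator yields a test whose two error probabilities are at most $\delta$. By the Bretagnolle--Huber inequality \cite[Ch.~2]{Tsy09}, the two error probabilities of any test sum to at least $\frac12e^{-n\mathrm{KL}}$. Hence $n\,\mathrm{KL}\ge\log(1/(4\delta))$.\qed

\subsection{Proof of Proposition~\ref{prop:qtd}}

Consider Example~\ref{ex:qtd}. By enlarging $C$, we may take $c$ smaller than any given universal constant. Let $s'$ denote the state other than $s$, and put
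\[
\Delta_t=\theta_t-\ts,\qquad X_t(s)=\Delta_t(s)-\gamma\Delta_t(s'),\qquad\Phi(x)=\min\{cx,2cx\}=\tfrac{3c}2x-\tfrac c2|x|.
\]
Then $\Delta_0=(1,1)$. As long as $\|X_t\|\le1/(8c)$, recursion \eqref{eq:qtd} reads
\begin{equation}\label{eq:aux}
\Delta_{t+1}(s)=\Delta_t(s)-\alpha_t\Phi(X_t(s))+\alpha_t\eta_t(s).
\end{equation}
Given the past, the variables $\eta_t(1)$ and $\eta_t(2)$ are independent, centered and bounded by one, with variances in $[3/16,1/4]$.

From the first time that $\|X_t\|>1/(8c)$, continue \eqref{eq:aux} with independent uniform $\eta_t(s)=\pm1/2$. We analyze this auxiliary process and return to QTD at the end. The noiseless part of \eqref{eq:aux} is a combination of $\Delta_t(1)$ and $\Delta_t(2)$ with nonnegative weights of sum at most one. Hence $\|\Delta_{t+1}\|\le\|\Delta_t\|+1$, and the same inequality is clear for QTD.

Let $M_t=(\Delta_t(1)+\Delta_t(2))/2$ and $V_t=\Delta_t(1)-\Delta_t(2)$. The two values of $X_t$ are $M_t/H\pm(1+\gamma)V_t/2$. With $\lambda=3c/(2H)$ and a predictable $k_t\in[c,4c]$, it follows that
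\begin{align}
V_{t+1}&=(1-\alpha_tk_t)V_t+\alpha_t\big(\eta_t(1)-\eta_t(2)\big),\label{eq:V}\\
\E M_{t+1}&\ge(1-\lambda\alpha_t)\E M_t+\tfrac c4\alpha_t\E|V_t|.\label{eq:M}
\end{align}

\textbf{The two processes agree with high probability.} Let $h=1/(64c)$ and $T_{r,t}=\sum_{j=r}^{t-1}\alpha_j$. Azuma's inequality, together with $\alpha_j^2\le\alpha_j$ and $(x+y)^2\ge4xy$, shows that
\begin{equation}\label{eq:azuma}
\Big|\sum_{j=r}^{t-1}\alpha_j\eta_j(s)\Big|\le\frac h4+\frac{T_{r,t}}{128}\qquad\text{for all }r\le t\le n\text{ and both }s,
\end{equation}
except with probability $4(n+1)^2e^{-h/256}$. Assume \eqref{eq:azuma}.

Suppose that $V_t>h$, and let $r$ be the start of the current run of times with $V_j>h$. Then $V_r\le h+2$, and during the run the drift is at most $-\alpha_j/64$. So $V_t\le h+2+h/2\le2h$. The negative side is the same, and thus $|V_t|\le2h$.

When $|M_j|>3hH$, both values of $X_j$ have the sign of $M_j$ and modulus at least $h$. The drift of $M_j$ toward zero is then at least $\alpha_j/64$. A run of such times with a common sign starts at a time $r$ with $|M_r|\le3hH+h+1$. Hence $|M_t|\le5hH$.

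Consequently $\|X_t\|\le7h<1/(8c)$ for all $t\le n$, and the two processes agree up to time $n$.

\textbf{The coordinates fluctuate.} Call $t$ \emph{late} if $T_{0,t}\ge1$. For a late $t$, choose $r$ with $1\le T_{r,t}\le2$, and condition on the past at time $r$. Put
\[
Z_j=\sum_{i=r}^{j-1}\alpha_i\big(\eta_i(1)-\eta_i(2)\big),\qquad Z^*=\max_{r\le j\le t}|Z_j|,\qquad v^2=\sum_{i=r}^{t-1}\alpha_i^2\ge\alpha_t .
\]
We have $\E Z_t^2\ge3v^2/8$, and Azuma's inequality bounds $\E Z_t^4$ by a constant times $v^4$. H\"older's inequality then gives $\E|Z_t|\ge\kappa_1v$ for a universal $\kappa_1>0$. Doob's inequality gives $\E Z^*\le2v$.

By \eqref{eq:V}, we have $|V_j-V_r-Z_j|\le8c\max_{r\le i\le t}|V_i|$ for $r\le j\le t$. For $c\le1/16$ this implies $\max_i|V_i|\le2(|V_r|+Z^*)$, and therefore
\[
|V_t|\ge|V_r+Z_t|-16c\,(|V_r|+Z^*).
\]
The quantity $\E|V_r+Z_t|$ is at least $|V_r|$ and at least $\E|Z_t|-|V_r|$. It is thus at least $(|V_r|+\kappa_1v)/3$. For small $c$ we conclude that
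\begin{equation}\label{eq:fluct}
\E|V_t|\ge\kappa_1\sqrt{\alpha_t}/6\qquad\text{for every late }t.
\end{equation}

\textbf{The fluctuations create a bias.} Fix $t\le n$. Put $\pi_*=\prod_{i<t}(1-\lambda\alpha_i)$ and $\pi_j=\lambda\alpha_j\prod_{j<i<t}(1-\lambda\alpha_i)$ for $j<t$. These weights sum to one. Unrolling \eqref{eq:M} gives
\[
\E M_t\ge\pi_*+\frac H6\sum_{j<t}\pi_j\E|V_j|.
\]
The indices that are not late have total weight at most $2\lambda\le1/4$. So either $\pi_*\ge1/2$, or the late indices have total weight at least $1/4$. In the second case, $\alpha_j\ge\pi_j/\lambda\ge H\pi_j$ and Jensen's inequality give
\[
\sum_{j\text{ late}}\pi_j\sqrt{\alpha_j}\ge\sqrt H\sum_{j\text{ late}}\pi_j^{3/2}\ge\frac18\sqrt{\frac Hn}.
\]
With \eqref{eq:fluct}, we obtain $\E M_t\ge\min\{1/2,\ \kappa_1H^{3/2}/(288\sqrt n)\}$ for every $t\le n$.

Passing back to QTD changes $\E M_t$ by at most $8(n+1)^3e^{-h/256}$. For large $C$ this is less than half of the lower bound. The bound is preserved by convex combinations, and $\|\bar\theta-\ts\|$ is at least the mean of the two coordinates of $\bar\theta-\ts$.\qed

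\subsection{Proof of Theorem~\ref{thm:inst}}

Put $v=-A^{-1}W$, $\theta^\circ=\ts+v$ and $\omega=\omega(14\epsilon)$. We work on the intersection of three events, each of probability at least $1-\delta$. The first is the event in the hypothesis. The second is that \eqref{eq:conc} holds in all $K$ epochs of the third stage. The third is that Bernstein's inequality \eqref{eq:bern} holds, in every coordinate, for the second-stage average of $\varphi_{\rm ref}-\psi(\ts,0;\cdot)$.

\textbf{The estimation error.} The third stage moves the table by at most $2u_0=4\epsilon$. Its tables therefore lie within $4\epsilon$ of $\widetilde\theta$ and within $5\epsilon$ of $\ts$. Its offsets lie in $[0,4\epsilon]$. Given $(S',J)$, each indicator then compares $R$ with a threshold within $14\epsilon$ of $x^\star$. For any two such tables and offsets,
\[
\E|\psi_{s,i}(\theta,z;\xi)-\psi_{s,i}(\theta',z';\xi)|\le\tfrac32f_{s,i}\big(2\|\theta-\theta'\|+|z-z'|\big).
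\]
For $k<\ell$, the tables of levels $k$ and $k+1$ differ by at most $a2^k$, and their offsets differ by $2a2^k$. Since $a\le2\epsilon/N$, we get
\[
d_k\le12f_{s,i}\epsilon\,2^k/N\quad(k<\ell),\qquad d_\ell\le18f_{s,i}\epsilon,\qquad\E|\varphi_{\rm ref}-\psi(\ts,0;\cdot)|\le3f_{s,i}\epsilon .
\]
The second-stage average of $e_i(\psi_{s,i}(\ts,0;\cdot)-w_i)$ equals $-W(s,i)$ almost surely. Combining these facts with \eqref{eq:GF}, \eqref{eq:conc} and $n_0\ge bN$ gives
\begin{equation}\label{eq:zeta}
\big|e_i(\widehat G_t(s,i)-w_i)+F_{s,i}(\theta_t,0)-\tau_i+W(s,i)\big|\le f_{s,i}\zeta,\qquad
\zeta:=(\ell+2)\Big(6\sqrt{\frac{\iota\epsilon}{fbN}}+\frac{2\iota}{fb}\Big).
\end{equation}

\textbf{The margin at $\theta^\circ$.} For $|z|\le\epsilon$, integrate the reward density from $x^\star$ to $x^\star+v(s,i)-\gamma v(S',J)+z$. Since $Av=-W$, this gives
\[
\big|F_{s,i}(\theta^\circ,z)-\tau_i+W(s,i)-f_{s,i}z\big|\le f_{s,i}\,\omega\,(2\|v\|+|z|).
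\]
Let $\beta_t=\|\theta_t-\theta^\circ\|$, and suppose that $\theta_t(s,i)\ge\theta^\circ(s,i)+\gamma\beta_t+a$. Lemma~\ref{lem:compare}(a) gives $F_{s,i}(\theta_t,0)\ge F_{s,i}(\theta^\circ,a)$. With \eqref{eq:zeta} and $\omega\le1/2$, it follows that
\[
e_i(\widehat G_t(s,i)-w_i)\le-f_{s,i}\big(a/2-2\omega\|v\|-\zeta\big).
\]
The coordinate is therefore lowered whenever $u>u^\circ:=N(4\omega\|v\|+2\zeta)$. Coordinates that are too low are handled symmetrically.

\textbf{Putting the epochs together.} Initially $\|\widetilde\theta-\theta^\circ\|\le2\epsilon=u_0$. Let $k_0$ be the first index such that $u_{k_0}\le u^\circ$ or $k_0=K$. Lemma~\ref{lem:barrier}, applied with $\theta^\pm=\theta^\circ$ in the epochs before $k_0$, gives $\|\theta^{(k_0)}-\theta^\circ\|\le u_{k_0}$. The remaining movement is at most $2u_{k_0}$. Hence
\[
\|\widehat\theta-\theta^\circ\|\le3\max\{u^\circ,u_K\}.
\]
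Substituting $u_K\le2\epsilon/n$, $N<24H$ and $bN\ge n/(2K(\ell+1))$ finishes the proof.\qed

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:compare}}

(a) If $\theta\le\theta'+\beta$, then $Y_s(\theta)\le Y_s(\theta')+\gamma\beta$ pointwise. This also holds at termination, because $\beta\ge0$. The first inequality follows, and the second is symmetric.

(b) Suppose that $\beta=\max_{s,i}(\ts(s,i)-\theta^+(s,i))$ is positive. At a coordinate attaining the maximum, (a) gives $\tau_i=F_{s,i}(\ts,0)\ge F_{s,i}(\theta^+,\beta/H)>\tau_i$, a contradiction. The lower end is symmetric.

(c) By (a) and Assumption~\ref{ass:margin}, $F_{s,i}(\ts+v,0)\ge F_{s,i}(\ts,v/H)\ge\tau_i+cw_i\min\{v/H,\rho\}$. The lower end is symmetric.\qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

A coordinate at distance at least $\gamma\beta_t+a$ from its interval moves closer by $a$. Any other coordinate ends the step at distance at most $\gamma\beta_t+2a$. The latter quantity is at most $\beta_t-a$ if $\beta_t\ge3aH$, and at most $3aH$ otherwise. Thus $\beta_{t+1}\le\max\{\beta_t-a,3aH\}$. Since $Na=u$ and $N\ge12H$, we get $\beta_N\le3aH\le u/4$.\qed

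\subsection{Proof of Lemma~\ref{lem:envelope}}

Changing $\theta$ to $\theta'$ changes the argument of each indicator by at most $2\|\theta-\theta'\|$. Hence
\[
\psi(\theta',z';\cdot)\le\psi(\theta,z;\cdot)\qquad\text{whenever }z'-z\ge2\|\theta-\theta'\|.
\]
Let $t_k=2^k\lfloor t/2^k\rfloor$, so that $\varphi_k=\psi(\theta_{t_k},z_k;\cdot)$. Each step moves the table by at most $a$. From $t_k-t_{k+1}\le2^k$ we get $2\|\theta_{t_k}-\theta_{t_{k+1}}\|\le z_{k+1}-z_k$, and so $\varphi_{k+1}\le\varphi_k$. From $t-t_k\le2^k-1$ we get $2\|\theta_t-\theta_{t_k}\|\le z_k$, and so $\psi(\theta_t,2z_k;\cdot)\le\varphi_k$.\qed

\subsection{Proof of Lemma~\ref{lem:bernstein}}

Let $\chi$ be a fixed function of the sample with values in $[-1,1]$, and let $\bar\chi$ be its average over $n'$ independent samples. Its variance is at most $\E|\chi|$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
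\begin{equation}\label{eq:bern}
|\bar\chi-\E\chi|\le\sqrt{\frac{2\iota\,\E|\chi|}{n'}}+\frac{2\iota}{n'}.
\end{equation}
An epoch draws fewer than $2N$ batches. The function averaged over a batch is determined before the batch is drawn. So \eqref{eq:bern} holds for all batches and coordinates with the stated probability.

Level $k$ is refreshed whenever level $k+1$ is. At every time, therefore, $g_k$ is an average of the current difference $\varphi_k-\varphi_{k+1}$. The means of these differences sum to $G(\theta_t,0)-\E\varphi_{\rm ref}$ on every sample path. Summing \eqref{eq:bern} over the levels gives \eqref{eq:conc}. No independence between $\theta_t$ and the earlier batches is needed.\qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Write $G(z)=G(\theta_t,z)$ and $\Delta=|G(0)-w|$. Under either hypothesis, $\Delta\ge\mu$ and $G(0)-w$ has the claimed sign. It is enough to show that $|\widehat G_t-G(0)|<\Delta$.

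The function $G$ is the upper tail of $e_i(Y_s(\theta_t)-\theta_t(s,i))$. Assumption~\ref{ass:shape} is preserved by translations, mixtures and reflection. The density $g$ of this variable therefore satisfies
\begin{equation}\label{eq:g}
g(y)\le\Lambda\big(g(x)+G(x)\big)\qquad\text{for }x\le y.
\end{equation}

Under the first hypothesis, $G(-a)\le w$, and so $G(-a)-G(0)\le\Delta$. Averaging \eqref{eq:g} over $x\in[-a,0]$ gives $g(y)\le\Lambda(\Delta/a+w)$ for $y\ge0$. Under the second hypothesis, $G(0)=w+\Delta$ and $G(0)-G(a)\le\Delta$. Averaging over $x\in[0,a]$ gives $g(y)\le\Lambda(\Delta/a+w+\Delta)$ for $y\ge a$. In both cases,
\begin{equation}\label{eq:mass}
G(0)-G(r)\le\Delta+\Lambda r\,(\Delta/a+w+\Delta)\qquad\text{for }r\ge0.
\end{equation}

By Lemma~\ref{lem:envelope}, $d_k\le G(0)\le w+\Delta$ for every $k\le\ell$. For $k<\ell$, the same lemma gives $d_k\le G(0)-G(2z_{k+1})$, where $2z_{k+1}\le8a2^k$. We use \eqref{eq:mass} when $k<\ell$ and $a\le1$, and the bound $w+\Delta$ otherwise. Since $2^\ell=N$, this yields for all $k\le\ell$
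\[
\frac{d_k}{2^k}\le17\Lambda(\Delta+\varrho w),\qquad\varrho:=\min\{a,1\}+\frac1N=\frac{1+\min\{u,N\}}N .
\]
Insert this into \eqref{eq:conc} and use $\Delta\ge\mu$:
\[
\frac{|\widehat G_t-G(0)|}\Delta\le(\ell+1)\bigg(\sqrt{\frac{34\Lambda\iota}b\Big(\frac1\mu+\frac{\varrho w}{\mu^2}\Big)}+\frac{2\iota}{b\mu}\bigg).
\]
By \eqref{eq:batch}, the right-hand side is at most $\sqrt{34/64}+1/32<1$.\qed

\end{document}
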